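# Beyond Square-Root Sampling: Accelerated Coordinate Descent with a Huber-Type Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error bound of accelerated coordinate descent is a sum over coordinates, and each term is quadratic in the distance that its coordinate must travel. We show that, for every sampling distribution, each term can be replaced by a smaller one that grows only linearly beyond an explicit threshold. The assumptions and the oracle are unchanged, and the number of queries grows by a subpolynomial factor.

The resulting speed-up over the method of Allen-Zhu, Qu, Richtárik and Yuan can be nearly $\sqrt n$. When the minimizer is within $\ell_1$ distance $R$, their complexity $\sum_i\sqrt{\kappa_i}$ becomes $\sum_i\kappa_i^{1/3}+(\sum_i\kappa_i)^{1/2}$, where $\kappa_i=L_iR^2/\varepsilon\ge1$. The result covers blocks and proximal terms, and gives linear rates for strongly convex objectives. Among randomized block-span methods, it is almost optimal for all smoothness parameters and every separable convex bound on the block norms of the minimizer.

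# 1 Introduction

Coordinate methods are useful when one partial derivative is much cheaper than a gradient. We study their complexity for

$$\min_{x=(x_1,\dots,x_n)}\ P(x)\stackrel{\rm def}{=}f(x)+\sum_{i=1}^n\psi_i(x_i).\tag{1.1}$$

Each $x_i$ is a scalar or a block with Euclidean norm $|x_i|$. The function $f$ is convex, differentiable and $L_i$-smooth in block $i$. The $\psi_i$ are known, proper, closed and convex. A *query* returns one block gradient $\nabla_if(x)$. We write $x_0$ for the starting point and $x^*$ for a minimizer.

For $\psi=0$, the method NU_ACDM of Allen-Zhu, Qu, Richtárik and Yuan [1] samples block $i$ with probability proportional to $\sqrt{L_i}$. It needs $O(\sum_i\sqrt{L_i/\varepsilon}\,\|x_0-x^*\|)$ queries to reach error $\varepsilon$. Nesterov and Stich [2] obtained the same rate.

## 1.1 The General Guarantee

Suppose that $T$ queries are shared so that block $i$ receives $N_i=p_iT$ of them on average, and put

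$$E_i=\frac{L_i\,|x^*_i-x_{0,i}|^2}{\varepsilon N_i^2}.$$

Theorem 6.1 of [1] gives expected error $2\varepsilon$ whenever

$$\textstyle\sum_iE_i\le1.\tag{1.2}$$

It covers $p_i\propto L_i^{(1-\beta)/2}$ for $\beta\in[0,1]$, and Qu and Richtárik [3] cover arbitrary $p_i$.

Our multilevel method ML_ACD takes any budgets $N_i\ge1$ and any $T\ge\sum_iN_i$. It reaches error $2\varepsilon$ with $T^{1+o(1)}$ expected queries whenever

$$\sum_i\min\big\{E_i,\sqrt{\rho_iE_i}\big\}\le1,\qquad\rho_i\stackrel{\rm def}{=}\max\Big\{\frac1{N_i},\frac{N_i}T\Big\}.\tag{1.3}$$

This condition is weaker than (1.2) term by term. The method is not told which blocks have large $E_i$.

To see the gain, let $X=\sqrt{L_i}\,|x_i^*-x_{0,i}|/p_i$ with $i$ drawn from $(p_i)$. Condition (1.2) allows $\varepsilon=\mathbb E[X^2]/T^2$. Once $T\ge\max_ip_i^{-2}$, condition (1.3) allows $\varepsilon=(\mathbb EX)^2/T^2$. For uniform $p_i$, this reduces the required $T$ by a factor of up to $\sqrt n$.

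## 1.2 The $\ell_p$-Norm Case

Let $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ with $p\in[1,2]$. Suppose $\|x_0-x^*\|_p\le R$, and let $\kappa_i=L_iR^2/\varepsilon$. Suitable budgets satisfy (1.3) with $T$ equal to

$$T_p(\kappa)\stackrel{\rm def}{=}n+\sum_i\kappa_i^{p/(p+2)}+\Big(\sum_i\kappa_i^{q/2}\Big)^{1/q},\qquad\frac1q=\frac32-\frac1p.\tag{1.4}$$

The case $p=2$ is the rate of [1]. Table 1 shows the case $p=1$.

| Method | Queries | Example |
|---|---|---|
| ACDM [4] | $(n\sum_i\kappa_i)^{1/2}$ | $n^{3/2}$ |
| NU_ACDM [1, 2] | $\sum_i\kappa_i^{1/2}$ | $n^{5/4}$ |
| Full-gradient $\ell_1$ methods [5, 6], scalar blocks | $n(\sum_i\kappa_i)^{1/3}$ | $n^{5/3}$ |
| This paper | $\sum_i\kappa_i^{1/3}+(\sum_i\kappa_i)^{1/2}$ | $n$ |

Table 1: Guarantees for $\|x_0-x^*\|_1\le R$ and $\kappa_i\ge1$, omitting subpolynomial factors. In the example, $\sqrt n$ coordinates have $\kappa_i=n^{3/2}$ and the others have $\kappa_i=1$.

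**Remark 1.1.** Our overhead is $\exp(O(\sqrt{\log T\log\log T}))$, so NU_ACDM remains preferable when (1.2) and (1.3) are comparable. Our lower bound concerns block-span methods and blocks of large dimension. For scalar blocks, cutting-plane methods need only $\widetilde O(n^2)$ queries, although with more arithmetic per query.

# 2 Applications

**Empirical Risk Minimization.** Consider examples $a_i$, convex 1-smooth losses and the regularizer $\frac\lambda2\|w\|^2$. The dual has the form (1.1) with $L_i=\|a_i\|^2/(\lambda n^2)$, and it is $1/n$-strongly convex. Square-root sampling halves the dual error with $O(n+\sum_i\|a_i\|/\sqrt{\lambda n})$ queries. If at most $s$ examples are support vectors, Theorem 6.2 replaces this, up to the overhead, by

$$n+\sum_i\Big(\frac{s\|a_i\|^2}{\lambda n}\Big)^{1/3}+\Big(\frac{s\sum_i\|a_i\|^2}{\lambda n}\Big)^{1/2}.$$

**Least Squares.** Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ has columns $A_i$, and allow any separable penalty or constraint. If $\|x^*\|_1\le R$, then (1.4) equals $n+\sum_i(\|A_i\|R/\sqrt\varepsilon)^{2/3}+\|A\|_FR/\sqrt\varepsilon$. In the $\varepsilon^{-1/2}$ term, the Frobenius norm replaces $\sum_i\|A_i\|$.

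# 3 Other Related Work

The exponent $1/3$ is known for full gradients. Ouyang [7] obtained the rate $1/k^3$ for quadratics over the $\ell_1$ ball. Martínez-Rubio et al. [5] and Loginov et al. [6] obtained it, up to logarithms, for smooth convex functions. Their bounds use the global smoothness parameter, which can equal $\sum_iL_i$.

Running these methods on a Moreau envelope evaluated by NU_ACDM suggests a count of $n^{1/3}(\sum_i\sqrt{\kappa_i})^{2/3}$ for scalar blocks. This agrees with our cube-root term when the $\kappa_i$ are equal, but it is $n^{7/6}$ in the example of Table 1. The loss arises because every outer step visits every coordinate. Our recursion avoids these visits.

Vorontsova, Gasnikov and Gorbunov [8] gained a factor of about $\sqrt n$ for sparse solutions, using derivatives along dense random directions and the global smoothness parameter. The best sampling distribution for (1.2) depends on $x^*$, as observed in [3]. Adaptive sampling without acceleration is studied in [9, 10].

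Several of our tools come from earlier work. The procedure Split below is the contracting proximal method of Doikov and Nesterov [11], with a relative stopping rule. The base solver is that of Richtárik and Takáč [12]. Smoothed powers and cube-root tradeoffs appear in width reduction for regression [13, 14]. The analysis of Thin uses leave-one-out stability in the spirit of [15], and alternating acceleration with sampling resembles recursive preconditioning [16]. The lower bound places Nesterov's chain quadratic [17] in random blocks, an idea related to the probabilistic zero-chains of [18].

# 4 Notations

We use $\|\cdot\|$ for the Euclidean norm of a whole vector, and $U_iv$ for the vector with $v$ in block $i$ and zeros elsewhere. We write $\psi=\sum_i\psi_i$ and $P^*=P(x^*)$.

**Definition 4.1.** *The function $f$ has block parameters $L_i>0$ if $|\nabla_if(x+U_iv)-\nabla_if(x)|\le L_i|v|$ for all $x,v,i$.*

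For convex $f$, this implies

$$f(x+U_iv)\le f(x)+\langle\nabla_if(x),v\rangle+\tfrac{L_i}2|v|^2,\tag{4.1}$$

$$|\nabla_if(x)-\nabla_if(y)|^2\le L_i\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{4.2}$$

For (4.2), note that $f-\langle\nabla f(y),\cdot\rangle$ is minimized at $y$. Apply (4.1) to it at $x$ with the best $v$, and add the inequality with $x$ and $y$ exchanged. Summing (4.2) over $i$ shows that $f$ is $\sum_iL_i$-smooth.

For a separable function $h=\sum_ih_i$, let

$$V_i(x,y)=h_i(x_i)-h_i(y_i)-\langle\nabla h_i(y_i),x_i-y_i\rangle.$$

We write $V_H=\sum_{i\in H}V_i$, and $V$ for the sum over all blocks.

# 5 ML_ACD in the Non-Strongly Convex Case

**Theorem 5.1.** *Let $\varepsilon>0$, $N_i\ge1$ and $T\ge\max\{3,\sum_iN_i\}$. Suppose some minimizer of (1.1) satisfies (1.3). Given $x_0$, $\varepsilon$, $T$, the $N_i$ and the $L_i$, ML_ACD returns with probability one a point $z$ with $P(z)-P^*\le2\varepsilon$. Its expected number of queries is at most*

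$$T\cdot\exp\big(O(\sqrt{\log T\log\log T})\big).$$

**Remark 5.2** (Arithmetic). We work in exact arithmetic. The query point is a blockwise affine function of the variables of the current subproblem, so it can be maintained one block at a time. The work per query is an amortized polylogarithmic number of block updates and minimizations of known one-block functions.

## 5.1 Proof Outline

We add a regularizer whose curvature decreases as a block moves away from its starting value. We then alternate two reductions. *Split* replaces a problem by a sequence of smoother ones. *Thin* freezes most of the blocks that have become very smooth. A single quantity, the load, accounts for the cost of both.

**Normalization.** Increasing $T$ preserves (1.3), so assume $T$ exceeds a large absolute constant. Translate so that $x_0=0$, divide $P$ by $\varepsilon$, and rescale each block so that $L_i=N_i^2/\rho_i$. Then

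$$\sum_i\min\{|x_i^*|^2/\rho_i,\ |x_i^*|\}\le1,\qquad T^{-1/2}\le\rho_i\le1,\qquad\sum_i\frac1{\rho_i}\le T,\qquad L_i\le T^2.\tag{5.1}$$

Fix

$$\ell=\ln T,\quad\nu=1+\tfrac1\ell,\quad Q=2T^3,\quad\delta=Q^{-3},\quad\theta=\tfrac\delta{8Q},\quad m=\big\lceil\sqrt{\ell/\ln\ell}\,\big\rceil,\quad\tau=T^{-1/m}.$$

**Regularizers.** Let $\omega_i(v)=(\rho_i^2+|v|^2)^{1/2}$. Each block has one of two types:

- A *soft* block has $h_i(v)=\omega_i(v)^\nu/\nu+|v|^2/2$ and $D_i(v)=\omega_i(v)^{\nu-2}+1$.
- A *quadratic* block has $h_i(v)=|v|^2/2$ and $D_i(v)=1$.

The Hessian of $\omega_i^\nu/\nu$ has eigenvalues between $(\nu-1)\omega_i^{\nu-2}$ and $\omega_i^{\nu-2}$. For both types, the eigenvalues of $\nabla^2h_i$ therefore lie in $[\max\{1,D_i/\ell\},D_i]$, and $D_i\le T$.

**Subproblems.** A subproblem consists of a set $I\subseteq[n]$ of typed blocks, a center $c$, and an objective $F=f+\psi+h$ on those blocks. Its own $f$ and $\psi$ are as in (1.1), and a block gradient of its $f$ costs one original query. Its parameters satisfy $L_i\le T^2$, and also $L_i\le N_i^2/\rho_i$ on soft blocks. Thus $F$ is 1-strongly convex and $f+h$ is $Q$-smooth.

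The subproblem has *size* $|I|$, and it has *level* $k$ if all $L_i\le\tau^{-2k}$. Writing $u$ for its minimizer, define

$$W(x)=\sum_{i\in I}\sqrt{L_i/D_i(x_i)},\qquad\mathrm{load}=W(c)+T\,V(u,c).$$

A *solution* is a pair $(z,\xi)$ with $\xi\in\partial F(z)$ and $\|\xi\|\le\delta\|z-c\|$. The algorithm can check this inequality. By strong convexity, a solution satisfies

$$\|z-u\|\le\|\xi\|\le\delta\|z-c\|\le2\delta\|u-c\|.\tag{5.2}$$

An empty subproblem is solved at no cost.

The first lemma collects the properties of the regularizer.

**Lemma 5.3.** *In every subproblem, the following hold. Parts (a) and (b) also hold on each subset of the blocks.*

*(a) $V(x,y)\le32\ell^2(V(x,w)+V(w,y))$, and the two arguments of any term may be exchanged.*

*(b) $W(x)\le2W(c)+24\ell T\,V(x,c)$.*

*(c) If $i$ is soft and $V_i(x,c)\le\rho_i/(24\ell)$, then $|x_i-c_i|\le\omega_i(c_i)/2$.*

In the next three lemmas, $\Lambda=\ell^C$ for a sufficiently large absolute constant $C$.

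**Lemma 5.4.** *(a) A polishing step with $2|I|$ queries maps any point $x$ to a pair $(z,\xi)$ with $\xi\in\partial F(z)$. This pair is a solution if $\|x-u\|\le\theta\|c-u\|$.*

*(b) A level-0 subproblem can be solved with at most $\Lambda|I|$ expected queries.*

**Lemma 5.5** (Split). *A subproblem of level $k\ge1$ can be solved using $2|I|$ queries and solutions of at most $\Lambda/\tau$ subproblems of level $k-1$ on the same blocks. Their loads sum to at most $\Lambda\cdot\mathrm{load}$.*

**Lemma 5.6** (Thin). *Given a level-$k$ subproblem and $B>0$, the procedure Thin uses at most $\Lambda|I|$ queries and solutions of finitely many level-$k$ subproblems. If $B\ge\mathrm{load}$, then the expected sum of their sizes and loads is at most $\Lambda B$, and Thin returns a solution with probability at least $7/8$.*

The load is unknown, so we guess it by doubling. Let $\mu_0=0$ and $\mu_k=2+48\Lambda^2/\tau+96\Lambda^2\mu_{k-1}$.

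---

**Algorithm 1** $\mathrm{Solve}_k$

1. If $k=0$, return the solution from Lemma 5.4(b).
2. For $j=0,1,2,\dots$:
   - Run Thin with $B=2^j|I|/\mu_k$. Solve its subproblems by Split, and solve the subproblems of Split by $\mathrm{Solve}_{k-1}$.
   - Abandon the attempt if it would use more than $16\Lambda2^j|I|$ queries in total.
   - If the attempt produces a solution, return it.

ML_ACD applies $\mathrm{Solve}_m$ to $P+h$, with all blocks soft and center $0$.

---

*Proof of Theorem 5.1.* We show by induction that the expected cost of $\mathrm{Solve}_k$ is at most

$$48\Lambda\,(|I|+2\mu_k\,\mathrm{load}).\tag{5.3}$$

The case $k=0$ is Lemma 5.4(b). For $k\ge1$, Lemma 5.5 and the induction hypothesis show that Split solves any level-$k$ subproblem at expected cost at most $\mu_k(\text{size}+\mathrm{load})$.

Let $j_0$ be the first index with $B\ge\mathrm{load}$. For $j\ge j_0$, an uninterrupted attempt has expected cost at most $\Lambda|I|+\mu_k\Lambda B=2\Lambda2^j|I|$. By Markov's inequality and Lemma 5.6, the attempt succeeds with probability at least $3/4$. The total expected cost is therefore at most

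$$16\Lambda|I|\Big(2^{j_0}+\sum_{t\ge0}4^{-t}2^{j_0+t}\Big)=48\Lambda2^{j_0}|I|.$$

Since $2^{j_0}|I|\le|I|+2\mu_k\,\mathrm{load}$, this proves (5.3).

The top subproblem has level $m$. By (5.1), $|x^*_i|\le1$. The Hessian bound and the subadditivity of $t^{\nu/2}$ give

$$h_i(x^*_i)-h_i(0)\le\min\{|x_i^*|^2/\rho_i,|x_i^*|^\nu\}+\tfrac12|x_i^*|^2\le\tfrac32\min\{|x_i^*|^2/\rho_i,|x_i^*|\}.$$

Since $F(u)\le F(x^*)$ and $P(u)\ge P^*$, we get $V(u,0)=h(u)-h(0)\le3/2$. Also $\rho_i^{\nu-1}\ge e^{-1/2}>1/2$, so $D_i(0)\ge1/(2\rho_i)$ and $W(0)\le\sqrt2\,T$. The load is at most $3T$. As $\mu_m=\tau^{-1}\Lambda^{O(m)}$, (5.3) gives the stated cost.

Finally, $\|u\|^2\le3$, and (5.2) gives

$$P(z)\le F(z)-h(0)\le F(u)-h(0)+\|\xi\|^2\le P^*+\tfrac32+12\delta^2\le P^*+2.\qquad\square$$

## 5.2 Proofs of Missing Lemmas

*Proof of Lemma 5.3.* All claims are blockwise, and (a) and (b) are immediate for quadratic blocks. Fix a soft block and drop its index from $\omega$, $D$ and the variables. Let

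$$\bar\omega=\max\{\omega(x),\omega(y)\},\qquad\Gamma(x,y)=\bar\omega^{\nu-2}|x-y|^2.$$

For $y_t=(1-t)y+tx$ and a suitable $t_0\in[0,1]$, the triangle inequality gives

$$\bar\omega\ge\omega(y_t)\ge|(1-t)\omega(y)-t\omega(x)|\ge\bar\omega|t-t_0|.$$

We have $\int_0^1|t-t_0|^{\nu-2}dt\le2\ell$. Taylor's formula therefore yields

$$\tfrac1{2\ell}\big(\Gamma(x,y)+|x-y|^2\big)\le V_i(x,y)\le2\ell\big(\Gamma(x,y)+|x-y|^2\big).\tag{5.4}$$

The function $\omega$ is 1-Lipschitz and $t\mapsto t^2(a+t)^{\nu-2}$ is increasing. Hence

$$\omega(x)\le a,\quad|x-w|\ge t\quad\Longrightarrow\quad\Gamma(x,w)\ge t^2(a+t)^{\nu-2}.\tag{5.5}$$

We also use $\omega^\nu\ge\omega/2$, which follows from $\omega\ge T^{-1/2}$.

(a) By the symmetry of $\Gamma$, assume $|x-w|\ge|x-y|/2$. Apply (5.5) with $a=\bar\omega$ and $t=|x-y|/2\le\bar\omega$ to get $\Gamma(x,w)\ge\Gamma(x,y)/8$. Now use (5.4).

(b) If $\omega(x)\le2\omega(c)$, then $D(x)\ge D(c)/2$ and the claim follows. Otherwise $|x-c|\ge\omega(x)/2$, and (5.4) gives $V_i(x,c)\ge\omega(x)/(16\ell)$. Using $\omega(x)\ge\rho_i\ge N_i/T$,

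$$\sqrt{L_i/D(x)}\le N_i\sqrt{2\omega(x)/\rho_i}\le\sqrt2\,T\omega(x)\le24\ell T\,V_i(x,c).$$

(c) If $|x-c|>\omega(c)/2$, then (5.5) gives $\Gamma(c,x)>\omega(c)^\nu/6\ge\rho_i/12$. By (5.4), $V_i(x,c)>\rho_i/(24\ell)$. $\square$

*Proof of Lemma 5.4.* (a) Take a proximal gradient step:

$$z=\mathrm{prox}_{\psi/Q}\big(x-\nabla(f+h)(x)/Q\big),\qquad\xi=Q(x-z)+\nabla(f+h)(z)-\nabla(f+h)(x).$$

Then $\xi\in\partial F(z)$. The map $x\mapsto z$ is nonexpansive and fixes $u$, so $\|z-u\|\le\|x-u\|$ and $\|\xi\|\le4Q\|x-u\|$. If $\|x-u\|\le\theta\|c-u\|$, then $\|\xi\|\le\frac\delta2\|c-u\|\le\delta\|z-c\|$.

(b) Polishing $c$ gives a point $x$ with $F(x)-F(u)\le4Q\|c-u\|^2$. Repeatedly choose $i\in I$ uniformly and replace $x_i$ by the minimizer of

$$\langle\nabla_if(x),v\rangle+\tfrac12|v-x_i|^2+\psi_i(v)+h_i(v).$$

By (4.1), $L_i\le1$ and convexity, the new point satisfies

$$\mathbb EF(x^+)\le\big(1-\tfrac1{|I|}\big)F(x)+\tfrac1{|I|}\min_y\big\{F(y)+\tfrac12\|y-x\|^2\big\}.$$

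By strong convexity, $y=(x+u)/2$ bounds the minimum by $(F(x)+F(u))/2$. The expected gap thus contracts by $1-1/(2|I|)$. After $O(\ell|I|)$ steps, the condition in (a) holds with probability at least $1/2$. Polish, and start again if the result is not a solution. $\square$

In the remaining two proofs, moving linear terms among $f$, $\psi$ and $h$ changes each auxiliary objective only by a constant. For the analysis only, we may therefore assume

$$\nabla f(u)=\nabla h(u)=0,\qquad0\in\partial\psi(u),\qquad f(u)=\psi_i(u_i)=h_i(u_i)=0.\tag{5.6}$$

In particular, $f$, $\psi_i$ and $h_i$ are then nonnegative.

*Proof of Lemma 5.5.* In this proof, subscripts $t$ denote iterations. Start from $x_0=z_0=c$ and $A_0=0$. Define $a_t>0$ and $A_t=A_{t-1}+a_t$ by $a_t^2=\tau^2A_t(1+A_t)$. Let $(z_t,\xi_t)$ be a solution of the subproblem with center $z_{t-1}$ and objective

$$\frac1{1+A_t}\Big[A_tf\Big(\frac{A_{t-1}x_{t-1}+a_tz}{A_t}\Big)-(1+A_{t-1})\langle\nabla h(z_{t-1}),z\rangle+a_t\psi(z)\Big]+h(z).$$

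Set $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$. The block parameters of this subproblem are $\tau^2L_i$, so it has level $k-1$.

We have $A_1\ge\tau^2$ and $a_t\ge\tau A_t$. Hence $A_J\ge2T/\theta^2$ for some $J=O(\ell/\tau)$. Split performs $J$ steps and polishes $z_J$.

Assume (5.6). For some $g_t\in\partial\psi(z_t)$,

$$(1+A_t)\xi_t=a_t\big(\nabla f(x_t)+g_t+\nabla h(z_t)\big)+(1+A_{t-1})\big(\nabla h(z_t)-\nabla h(z_{t-1})\big).$$

Take the inner product with $z_t-u$. Convexity, the three-point identity and the definition of a solution give

$$\begin{aligned}
a_t\langle\nabla f(x_t),z_t-u\rangle&\ge A_tf(x_t)-A_{t-1}f(x_{t-1}),\\
\langle g_t+\nabla h(z_t),z_t-u\rangle&\ge V(u,z_t),\\
\langle\nabla h(z_t)-\nabla h(z_{t-1}),z_t-u\rangle&=V(u,z_t)+V(z_t,z_{t-1})-V(u,z_{t-1}),\\
\langle\xi_t,z_t-u\rangle&\le\delta\big(V(z_t,z_{t-1})+V(u,z_t)\big).
\end{aligned}$$

Let $\Phi_t=A_tf(x_t)+(1+A_t)V(u,z_t)$. Since $a_t\le\tau(1+A_t)$ and $\tau\le1/2$, we have $1+A_t\le2(1+A_{t-1})$. It follows that

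$$(1-\delta)\Phi_t+\tfrac12V(z_t,z_{t-1})\le\Phi_{t-1}.$$

As $J\delta\le1/2$, telescoping gives

$$\Phi_t\le2V(u,c),\qquad\sum_{t\le J}V(z_t,z_{t-1})\le4V(u,c).\tag{5.7}$$

Therefore $\|z_J-u\|^2\le4V(u,c)/A_J\le\theta^2\|c-u\|^2$, and polishing yields a solution.

Subproblem $t$, with minimizer $u_t$, has load $\tau W(z_{t-1})+TV(u_t,z_{t-1})$. By (5.7) and Lemma 5.3(a,b), $W(z_{t-1})=O(\ell^3)\cdot\mathrm{load}$. By (5.2), $V(u_t,z_t)\le T\delta^2V(z_t,z_{t-1})$, so Lemma 5.3(a) gives $V(u_t,z_{t-1})\le64\ell^2V(z_t,z_{t-1})$. Summing and using (5.7), the loads total $O(\ell^4)\cdot\mathrm{load}$. $\square$

*Proof of Lemma 5.6.* **The procedure.** Put

$$\gamma=\frac1{3\ell},\qquad\eta=\frac\gamma8,\qquad M_i=2D_i(c_i),\qquad\pi_i=\frac{L_i}{\eta M_i}.$$

Let $G$ consist of the blocks with $\pi_i<1$ that are quadratic or satisfy $\rho_i\ge24\ell B/T$. Let $H=I\setminus G$.

For soft $i\in G$, let $Y_i$ be the ball of radius $\omega_i(c_i)/2$ about $c_i$. For quadratic $i\in G$, let $Y_i$ be the whole space. On $Y_i$ we have $\frac23D_i(c_i)\le D_i\le2D_i(c_i)$, so

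$$\text{the eigenvalues of }\nabla^2h_i\text{ on }Y_i\text{ lie in }[\gamma M_i,M_i].\tag{5.8}$$

Thin maintains a point $y$ with $y_i\in Y_i$ for $i\in G$, starting from $y=c$. For $i\in G$, define

$$\chi_i(d)=\psi_i(y_i+d)+\langle\nabla h_i(y_i),d\rangle+\tfrac{M_i}2|d|^2.$$

One round draws $S\subseteq G$, including each $i$ independently with probability $\pi_i$. It then considers

$$\min_{x_H,\,d_S}\ f(x)+\sum_{i\in H}(\psi_i+h_i)(x_i)+\sum_{i\in S}\frac{\chi_i(d_i)}{\pi_i},\qquad x_i=\begin{cases}y_i+d_i/\pi_i,&i\in S,\\y_i,&i\in G\setminus S.\end{cases}\tag{5.9}$$

In the variables $\sqrt{M_i/\pi_i}\,d_i$, the blocks of $S$ are quadratic and have parameter $L_i/(M_i\pi_i)=\eta$. With the linear terms assigned to $f$, (5.9) is a level-$k$ subproblem on $H\cup S$. Its center is $(y_H,0)$.

Given the point $x$ from a solution of (5.9), compute for *every* $i\in G$

$$d_i=\arg\min_d\ \{\langle\nabla_if(x),d\rangle+\chi_i(d)\}.\tag{5.10}$$

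Set $y^+_H=x_H$, and let $y_i^+$ be the projection of $y_i+d_i$ onto $Y_i$ for $i\in G$. After $O(\ell^2)$ rounds, polish $y$. Outside the subproblems, this uses $O(\ell^2|I|)$ queries.

**Setup of the analysis.** Assume $B\ge\mathrm{load}$ and (5.6). Since $V(u,c)\le B/T$, Lemma 5.3(c) gives $u_i\in Y_i$ for $i\in G$. Define

$$\Psi(y)=2V_H(u,y)+\sum_{i\in G}M_i|y_i-u_i|^2\ \ge\ \|y-u\|^2.$$

Fix a round, and put $v_i=y_i-u_i$ and $b_i=\nabla h_i(y_i)$ for $i\in G$. Let $x$ now denote the point given by the *exact* minimizer of (5.9), and define $d_i$ by (5.10). For $i\in S$, this agrees with the minimizer's own $d_i$. Let $d_i^1$ and $d_i^0$ be the values of $d_i$ for the samples $S\cup\{i\}$ and $S\setminus\{i\}$. Both are independent of the event $i\in S$.

**Step 1: sampled blocks contract.** Compare the minimizer of (5.9) with the choice $x_H=u_H$, $d_S=-v_S$. The corresponding point $\hat x$ has $\hat x_i-u_i=(1-\mathbf 1_{i\in S}/\pi_i)v_i$ on $G$. These perturbations are independent and have mean zero. Adding them one at a time in (4.1) gives

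$$\mathbb Ef(\hat x)\le\sum_{i\in G}\frac{L_i}{2\pi_i}|v_i|^2=\frac\eta2\sum_{i\in G}M_i|v_i|^2.$$

The objective (5.9) minus its regularizer is convex. Its value at the comparison point therefore exceeds its minimum by at least $V_H(u,x)+\sum_{i\in S}\frac{M_i}{2\pi_i}|v_i+d_i|^2$. Drop the nonnegative values of $f$, $\psi_i$ and $h_i$ at the minimizer and rearrange:

$$V_H(u,x)+\sum_{i\in S}\frac1{\pi_i}\langle M_id_i+b_i,v_i+d_i\rangle\le f(\hat x).$$

By (5.8), $|M_iv_i-b_i|\le(1-\gamma)M_i|v_i|$. Hence

$$\langle M_id_i+b_i,v_i+d_i\rangle\ge\tfrac{M_i}2|v_i+d_i|^2-\tfrac{M_i}2(1-\gamma)^2|v_i|^2.$$

Taking expectations and using $(1-\gamma)^2+\eta\le(1-\gamma/2)^2$, we obtain

$$\mathbb E\Big[2V_H(u,x)+\sum_{i\in G}M_i|v_i+d_i^1|^2\Big]\le(1-\gamma/2)^2\Psi(y).\tag{5.11}$$

**Step 2: unsampled blocks behave almost identically.** Let $x^1$ and $x^0$ be the exact points for $S\cup\{i\}$ and $S\setminus\{i\}$, with gradients $g^1$ and $g^0$ of $f$. For $j\ne i$, either block $j$ is frozen in both problems, or $-g_j^1$ and $-g_j^0$ are subgradients of the same convex function at $x^1_j$ and $x^0_j$. In both cases $\langle g_j^1-g_j^0,x_j^1-x_j^0\rangle\le0$. By (4.2),

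$$|g_i^1-g_i^0|^2\le L_i\langle g_i^1-g_i^0,d_i^1/\pi_i\rangle.$$

The minimizer in (5.10) is $1/M_i$-Lipschitz in the gradient. Thus $|d_i^1-d_i^0|\le\eta|d_i^1|$. Since $d_i\in\{d_i^0,d_i^1\}$,

$$|v_i+d_i|\le(1+\eta)|v_i+d_i^1|+\eta|v_i|.$$

For $\bar y=(x_H,y_G+d)$, Minkowski's inequality and (5.11) give

$$\sqrt{\mathbb E\Psi(\bar y)}\le\big((1+\eta)(1-\gamma/2)+\eta\big)\sqrt{\Psi(y)}\le(1-\gamma/4)\sqrt{\Psi(y)}.\tag{5.12}$$

**Step 3: inexact solutions suffice.** The divergence from the minimizer of (5.9) to its center is

$$V'=V_H(x,y)+\sum_{i\in S}\frac{M_i}{2\pi_i}|d_i|^2.$$

By Lemma 5.3(a), (5.11) and $|d_i^1|^2\le2|v_i|^2+2|v_i+d_i^1|^2$,

$$\mathbb EV'\le34\ell^2\Psi(y).\tag{5.13}$$

Let $\zeta$ be the distance between the computed solution and the exact minimizer, in the subproblem's variables. By (5.2), $\zeta^2\le8\delta^2V'$. Mark computed quantities with a tilde.

Smoothness of the subproblem gives $\langle\nabla f(\tilde x)-\nabla f(x),\tilde x-x\rangle\le Q\zeta^2$. By (4.2) and $L_i\le M_i$ on $G$,

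$$\sum_{i\in G}M_i|\tilde d_i-d_i|^2\le nQ\zeta^2\le Q^2\zeta^2.$$

The three-point identity gives

$$2V_H(u,\tilde x)\le2V_H(u,x)+2Q\zeta\|u_H-x_H\|+Q\zeta^2\le\big(\sqrt{2V_H(u,x)}+Q\zeta\big)^2.$$

Projection onto $Y_i$ does not increase the distance to $u_i$. Hence $\sqrt{\Psi(y^+)}\le\sqrt{\Psi(\bar y)}+2Q\zeta$. Combining this with (5.12), (5.13) and $\delta=Q^{-3}$,

$$\mathbb E\Psi(y^+)\le(1-\gamma/8)^2\Psi(y).$$

Initially $\Psi(c)\le2T\|c-u\|^2$. After $O(\ell^2)$ rounds, $\mathbb E\Psi(y)\le\theta^2\|c-u\|^2/8$. By Markov's inequality, polishing succeeds with probability at least $7/8$.

**Step 4: the subproblems are small.** Since $\sum_i1/\rho_i\le T$, at most $24\ell B$ blocks have $\rho_i<24\ell B/T$. Using $\min\{1,\pi_i\}\le\sqrt{\pi_i}$ for the others,

$$\mathbb E|H\cup S|\le24\ell B+W(c)/\sqrt{2\eta}=O(\ell B).$$

By (5.8), $\Psi(c)\le6\ell V(u,c)$, so $\mathbb E\Psi(y)\le6\ell B/T$ in every round. The load of (5.9) is

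$$\sum_{i\in H}\sqrt{L_i/D_i(y_i)}+|S|\sqrt\eta+TV'.$$

By Lemma 5.3(a,b), the first sum is at most $2W(c)+O(\ell^3T)(\Psi(y)+V(u,c))$. Together with (5.13), this bounds the expected load by $O(\ell^4B)$. Summing over $O(\ell^2)$ rounds proves the lemma. $\square$

# 6 $\ell_p$ Norms and the Strongly Convex Case

**Corollary 6.1.** *Let $p\in[1,2]$, $\|x_0-x^*\|_p\le R$ and $\kappa_i=L_iR^2/\varepsilon$. Given $p$ and $R$, ML_ACD reaches error $2\varepsilon$ with $T_p(\kappa)^{1+o(1)}$ expected queries.*

*Proof.* Let $K=(\sum_i\kappa_i^{q/2})^{1/q}$ and $N_i=1+\kappa_i^{p/(p+2)}+K^{1-q}\kappa_i^{q/2}$. Then $\sum_iN_i=T_p(\kappa)$, and we take $T=\max\{3,T_p(\kappa)\}\ge K$. Since $2/q=3-2/p$,

$$\kappa_i\le N_i^{1+2/p}\qquad\text{and}\qquad\kappa_i\le N_i^{3-2/p}T^{2/p-1}.$$

Together these say $\rho_i^{2/p-1}\kappa_i\le N_i^2$. Bounding a minimum by a weighted geometric mean,

$$\min\{E_i,\sqrt{\rho_iE_i}\}\le\rho_i^{1-p/2}E_i^{p/2}\le|x_i^*-x_{0,i}|^p/R^p.$$

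Summing gives (1.3). $\square$

**Theorem 6.2.** *Let $\varepsilon<\Delta$ and $P(x_0)-P^*\le\Delta$. In each case below, with the parameters known, restarting ML_ACD reaches error $\varepsilon$ with $T^{1+o(1)}\lceil\log_2(\Delta/\varepsilon)\rceil$ expected queries.*

*(a) If $P(x)-P^*\ge\frac\sigma2\|x-x^*\|_p^2$ for all $x$, one may take $T=T_p((8L_i/\sigma)_i)$.*

*(b) If $P$ is $\sigma$-strongly convex in the Euclidean norm and $x^*$ has at most $s$ nonzero blocks, one may take*

$$T=O\Big(n+\sum_i(sL_i/\sigma)^{1/3}+\big(s\textstyle\sum_iL_i/\sigma\big)^{1/2}\Big).$$

*Proof.* It suffices to turn a point $x$ with gap at most $\Delta$ into one with gap at most $\Delta/2$. We use Corollary 6.1 with accuracy parameter $\Delta/4$.

In (a), start from $x$ and take $R^2=2\Delta/\sigma$.

In (b), let $x'$ retain the $s$ largest blocks of $x$. Then $\|x'-x\|\le\|x^*-x\|$, and $x'-x^*$ has at most $2s$ nonzero blocks. Hence $\|x'-x^*\|_1^2\le8s\|x-x^*\|^2\le16s\Delta/\sigma$. Start from $x'$ with $p=1$ and $\kappa_i=64sL_i/\sigma$. This is allowed because Theorem 5.1 makes no assumption on the objective value at the starting point. $\square$

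For $p=2$, part (a) recovers Theorem 5.1 of [1] up to the overhead, with the $\mathsf L_\beta$ norms obtained by rescaling blocks. Part (b) keeps the Euclidean assumption of that theorem and improves its rate polynomially when the minimizer is sufficiently sparse.

# 7 A Matching Lower Bound

Take $x_0=0$ and $\psi=0$. A *block-span method* keeps block $i$ of every query point and of its output in the span of the earlier answers for block $i$. It may choose blocks adaptively and at random. NU_ACDM is such a method. So is ML_ACD, because its regularizers are radial and all its vector operations act blockwise.

Let $\varphi_i:[0,\infty)\to[0,\infty]$ be convex with $\varphi_i(0)=0$, and put

$$\mathcal K=\Big\{x:\sum_i\varphi_i(|x_i|)\le1\Big\}.$$

These sets include all weighted $\ell_p$ balls with $1\le p\le\infty$. Call $T_0\ge n$ *achievable* if some block-span method with at most $T_0$ queries has error at most $\varepsilon$, with probability at least $1/2$, on every convex quadratic that has block parameters $L_i$ and a minimizer in $\mathcal K$. The block dimensions are unrestricted.

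**Theorem 7.1.** *If $T_0$ is achievable, then there are budgets $N_i\ge1$ and $T\ge\sum_iN_i$, with $T=O(T_0\log^4(2T_0))$, such that (1.3) holds for every $x^*\in\mathcal K$. If $\mathcal K$ is the $\ell_p$ ball of radius $R$ with $p\in[1,2]$, then $T_0=\Omega(T_p(\kappa)/\log(2n))$.*

Rescale so that $\varepsilon=1$ and all $L_i=1$. For powers of two $N$ and $k$, call a power of two $s$ *admissible* if $\min\{N,k\}\le s\le k$.

**Lemma 7.2.** *Let $s$ be admissible for $N,k$, and let $S$ be a set of $k$ blocks. There is a distribution over 1-smooth convex quadratics with two properties. Each quadratic has a minimizer with at most $s$ nonzero blocks, all in $S$ and of norm at most $8N/\sqrt s$. Every block-span method with at most $kN/64$ queries has error greater than $1$ with probability at least $3/4$.*

*Proof.* If $s\ge N$, put $J=s/N$. Otherwise $s=k$, and we put $J=k$. Divide $S$ into $J$ groups of size $g=k/J$, and give every block dimension $N$.

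Independently in each group, place links $1,\dots,N$ in order. Each link goes to a uniformly random block among those holding fewer than $\lceil2N/g\rceil$ links. At least $g/2$ blocks are always eligible. Let $w_j$ be coordinate $j$ of the block holding link $j$. The group contributes

$$\frac18\Big[(w_1-a)^2+\sum_{j<N}(w_{j+1}-w_j)^2\Big],\qquad a^2=32N/J,$$

to $f$. The function $f$ is 1-smooth, and setting every link to $a$ gives the minimum value $0$.

If $s\ge N$, there are $s$ links in total and at most two per block. Otherwise each of the $s$ blocks holds $N$ links. In both cases the block norms of this minimizer are at most $8N/\sqrt s$.

A group with $w_N=0$ contributes at least $a^2/(8N)=4/J$, by Cauchy–Schwarz. Say that a link is *found* when its block is first queried after the preceding link, if any, was found. By induction, all query points and answers are supported on found links, and the answers depend only on the positions of found links. Error at most $1$ therefore requires finding at least $3JN/4$ links.

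Call a link *quick* if it is found within $g/32$ queries to its group after it becomes the next link. Fix the random seed, the earlier links and the other groups. Until this link is found, the sequence of queries does not depend on its position. It is therefore quick with probability at most $1/16$.

By Markov's inequality, with probability at least $3/4$ there are at most $JN/4$ quick links. In that event, success requires finding at least $JN/2$ other links. This takes more than $JNg/64=kN/64$ queries. $\square$

*Proof of Theorem 7.1.* Let $T_1\in[64T_0,128T_0)$ be a power of two, and let $b=1+\log_2T_1$. For a power of two $N\le T_1$, put $k=T_1/N$. Call block $i$ *$N$-cheap* if $\varphi_i(8N/\sqrt s)\le1/s$ for some admissible $s$.

For each fixed $s$, fewer than $k$ blocks satisfy this inequality. Otherwise Lemma 7.2 would give hard instances with minimizers in $\mathcal K$. So fewer than $bT_1/N$ blocks are $N$-cheap, and none is $T_1$-cheap. Let $N_i$ be the least power of two $N$ for which $i$ is not $N$-cheap. A block with $N_i=2N$ is $N$-cheap, and hence

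$$\sum_iN_i\le n+2b^2T_1\le T\stackrel{\rm def}{=}3b^2T_1.$$

Fix $x^*\in\mathcal K$, and put $e_i=E_i/64$ and $\bar\rho_i=\max\{1/N_i,N_i/T_1\}\ge\rho_i$. If $N_i/T_1\le e_i\le\bar\rho_i$, choose an admissible $s$ with $e_i/2\le1/s\le e_i$. Monotonicity gives $\varphi_i(|x_i^*|)\ge e_i/2$. If $e_i>\bar\rho_i$, choose $s=1/\bar\rho_i$. Convexity gives $\varphi_i(|x_i^*|)\ge\sqrt{\bar\rho_ie_i}$. Including the remaining case $e_i<N_i/T_1$, we always have

$$\min\{e_i,\sqrt{\rho_ie_i}\}\le N_i/T_1+2\varphi_i(|x_i^*|).$$

The sum in (1.3) is thus at most $64(3b^2+2)$. Multiplying $T$ and all $N_i$ by a factor $r\ge1$ does not increase any $\rho_i$, and divides this sum by at least $r$. Taking $r=64(3b^2+2)$ proves the first claim.

For the $\ell_p$ ball, sort $\kappa_1\ge\dots\ge\kappa_n$. Apply Lemma 7.2 to the first $k$ blocks with $s=\min\{N,k\}$. The minimizer lies in the ball if $8Ns^{1/p-1/2}\le\sqrt{\kappa_k}$. This holds whenever

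$$N\le\max\big\{(\kappa_k/64)^{p/(p+2)},\ (\kappa_k/64)^{1/2}k^{1/2-1/p}\big\}.$$

Round $k$ and $N$ down to powers of two, and use $T_0\ge n$ when the right side is below $1$. For every $k\le n$, we obtain

$$\kappa_k^{p/(p+2)}=O(T_0/k),\qquad\kappa_k^{q/2}=O(T_0^q/k).$$

Summing over $k$ gives $T_p(\kappa)=O(T_0\log(2n))$. $\square$
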